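\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dt}{\delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\FM}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Universal Dynamics in\\ Information-Geometric Optimization}
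\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Information-Geometric Optimization} (IGO) describes rank based evolution strategies, such as the pure rank-$\mu$ CMA-ES, as natural gradient ascents. With truncation selection and an infinite population, each step is known to improve a quantile of the objective function. A finite population turns truncation into a polynomial selection scheme, to which this guarantee does not apply.

This article shows that the dynamics can then be arbitrary, and determines exactly when. Call a selection scheme \emph{universal} if every smooth vector field on the parameter space is a limit of IGO vector fields of polynomial objectives, up to constant changes of time scale. For Gaussian distributions on $\R^d$ we prove that a smooth scheme is universal if and only if it is not convex, not concave, and not a polynomial of degree at most $d$. In particular, keeping the best $\mu$ of $\lambda$ samples is universal exactly when $2\le\mu\le\lambda-2$ and $\lambda\ge d+2$. The exceptions come from two differential identities that hold for every objective function. Moreover, for any non-constant rank weights and any $\lambda\ge2$, an arbitrary $(d-1)$-dimensional flow can be approximated on an attracting invariant manifold of the rank-$\mu$ CMA-ES flow.
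\end{abstract}

\section{Introduction}

Information-Geometric Optimization (IGO) \cite{OAAH} builds a black-box optimizer from a family of probability distributions $P_\theta$. Each search point receives a weight $w(u)$, where $u$ is the probability of drawing a better point, and $\theta$ moves along the natural gradient of the expected weight. The function $w$ is called the selection scheme. For Gaussian distributions this construction yields the pure rank-$\mu$ update of the \emph{covariance matrix adaptation evolution strategy} (CMA-ES) \cite{HMK,ANOK}.

Because the weights depend on the current distribution, IGO does not follow the gradient of a fixed function \cite{OAAH}. Akimoto and Ollivier \cite{AO} proved that it nevertheless makes monotone progress in one important case. If the population is infinite and $w$ is the truncation scheme at level $q$, then a rank-$\mu$ step of size at most $1$ never worsens the $q$-quantile of the objective $f$, whatever $f$ is. The improvement is strict away from fixed points when $f$ has no plateau, so the algorithm cannot cycle. Guilmeau, Chouzenoux and Elvira \cite{GCE} extended this guarantee to other models. Convergence results for IGO and related strategies concern restricted classes of objectives, such as convex quadratic functions or smooth functions near a local minimum \cite{AAH,Glasmachers,Beyer,KA,Gissler}.

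An actual run uses a finite population. With a small step size it follows the IGO flow of a polynomial selection scheme, even if its weights are those of truncation \cite{AAH}. The closing discussion of \cite{AO} points out this case and leaves it open. More generally, one would like to know what the natural gradient structure implies about the dynamics when nothing is assumed about $f$.

In this article, we prove that in many cases it implies nothing at all. Fix a population size $\lambda\ge d+2$, where $d$ is the dimension of the search space, and keep the best $\mu$ samples, with $2\le\mu\le\lambda-2$. Then \emph{every} smooth vector field on the space of means and covariance matrices can be approximated, with all its derivatives and up to a constant factor, by the expected update of the pure rank-$\mu$ CMA-ES on a polynomial objective (Corollary~\ref{cor:algo}). We call this property universality. Our main result gives a necessary and sufficient condition for it, for every smooth selection scheme and for fixed, isotropic, diagonal and full covariance matrices (Theorem~\ref{thm:main}).

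The necessity of the condition comes from two identities valid for all objectives. The first expresses the covariance update through the Jacobian of the mean update, up to a term whose sign is that of $w''$ (Proposition~\ref{prop:law}). It becomes a matrix inequality when $w$ is convex, as it is for the usual logarithmic weights. The second is a linear partial differential equation satisfied by the expected update whenever $\lambda\le d+1$ (Proposition~\ref{prop:pde}).

We further show that these identities do not make the long-term behavior simple. For any non-constant weights and any $\lambda\ge2$, the rank-$\mu$ CMA-ES flow can approximate any given $(d-1)$-dimensional flow on an attracting invariant manifold (Theorem~\ref{thm:attr}). In particular it can have chaotic attractors as soon as $d\ge4$.

Results of this kind are known for excess demand functions \cite{Debreu}, competing species \cite{Smale}, parabolic equations \cite{Polacik} and replicator dynamics in games \cite{AFP}. In our problem the only freedom is an ordering of the search points, and the vector field depends on it nonlinearly. Several ideas in the proofs are borrowed. Replacing noise by a deterministic function goes back to \cite{DWW}. Cancelling terms of even order by symmetry comes from control theory \cite{Sussmann}, as does linearizing around a loop with no net effect \cite{Coron}. The use of products of exponential solutions follows Calder\'on \cite{Calderon}, and prescribing the dynamics on an invariant manifold is the strategy of \cite{Smale,Polacik}.

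Section~\ref{sec:igo} recalls the IGO flow and its relation to finite populations. Section~\ref{sec:univ} states and proves the characterization of universal schemes. Section~\ref{sec:attr} constructs attractors for arbitrary weights, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Information-Geometric Optimization}
\label{sec:igo}

We minimize a measurable function $f:\R^d\to\R$. Let $P_\theta$ be the Gaussian distribution with parameter $\theta=(m,C)$ and let $p_\theta$ be its density. The parameter space $\Theta$, on which $C$ is positive definite, is an open subset of the Euclidean space $\R^d\times\mathrm{Sym}_d$, with the Frobenius inner product on symmetric matrices. We write $\nabla=(\nabla_m,\nabla_C)$ for the Euclidean gradient in $\theta$. The density satisfies the heat equation
\begin{equation}
\nabla_C\,p_\theta(x)=\tfrac12\nabla_m^2\,p_\theta(x).
\label{eq:heat}
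\end{equation}

Unless stated otherwise, limits, closures and $O(\cdot)$ estimates for functions of $\theta$ refer to the $C^\infty$ topology, that is, to uniform convergence of each derivative on each compact set.

\subsection{The IGO Flow}

A \emph{smooth selection scheme} is a non-increasing function $w\in C^\infty([0,1])$. We write $\deg w$ for its degree if it is a polynomial, and set $\deg w=\infty$ otherwise. For $t\in[0,1]$ define
\[
U_\theta(x,t)=(1-t)\,P_\theta[y:f(y)<f(x)]+t\,P_\theta[y:f(y)\le f(x)].
\]
The variable $t$ breaks ties: if $x\sim P_\theta$ and $t$ is uniform and independent of $x$, then $U_\theta(x,t)$ is uniform on $[0,1]$. The weighted preference of \cite{OAAH,AO} is $W^f_\theta(x)=\int_0^1w(U_\theta(x,t))\,\rmd t$. The \emph{vanilla field} and the \emph{IGO field} of $f$ are
\[
\omega_f(\theta)=\int W^f_\theta(x)\,\nabla p_\theta(x)\,\rmd x,
\qquad V_f(\theta)=\FM_\theta^{-1}\omega_f(\theta),
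\]
where $\FM_\theta$ is the Fisher matrix. The \emph{IGO flow} is the equation $\dot\theta=V_f(\theta)$. In components,
\[
V_f^m=C\omega_f^m=\E\bigl[W^f_\theta(x)(x-m)\bigr],\qquad
V_f^C=2C\omega_f^CC=\E\bigl[W^f_\theta(x)\bigl((x-m)(x-m)^\T-C\bigr)\bigr].
\]

Besides this \emph{full} family we consider the subfamilies in which $C$ is \emph{diagonal}, \emph{isotropic} (a multiple of $I$), or \emph{fixed} (equal to $I$). The vanilla field of a subfamily is the component of $\omega_f$ tangent to it. Its IGO field is obtained by applying the inverse Fisher matrix of the subfamily.

Every derivative of $p_\theta$ in $\theta$ is bounded in $L^1(\R^d)$, locally uniformly in $\theta$. Hence every derivative of $U_\theta(x,t)$, and of $\omega_f$, is locally bounded independently of $f$, $x$ and $t$. By the Arzel\`a--Ascoli theorem, pointwise convergence of a sequence $\omega_{f_N}$ therefore implies its convergence in the $C^\infty$ topology.

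\subsection{Finite Populations}

Given weights $\bar w_1,\dots,\bar w_\lambda$, the algorithm draws $x_1,\dots,x_\lambda$ independently from $P_{\theta^t}$. The weight $\widehat w_i$ of $x_i$ is $\bar w_j$ if $x_i$ has rank $j$, and tied points share their weights equally. The update is
\begin{equation}
\theta^{t+\dt}=\theta^t+\dt\sum_{i=1}^\lambda\widehat w_i\,\FM_{\theta}^{-1}\nabla\ln p_\theta(x_i)\Big|_{\theta=\theta^t}.
\label{eq:algo}
\end{equation}
For the full family this is the pure rank-$\mu$ CMA-ES with both learning rates equal to $\dt$.

\begin{statement}[see Remark 2 in \cite{AAH}]
\label{sta:bern}
For any real weights, $\E\bigl[\sum_i\widehat w_i\nabla\ln p_\theta(x_i)\bigr]=\omega_f(\theta)$, where $\omega_f$ is computed with
\begin{equation}
w(u)=\lambda\sum_{j=1}^\lambda\bar w_j\binom{\lambda-1}{j-1}u^{j-1}(1-u)^{\lambda-j}.
\label{eq:bern}
\end{equation}
\end{statement}

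(Break ties with independent uniform variables $t_i$. Given $(x_i,t_i)$, the number of better samples is binomial with parameters $\lambda-1$ and $U_\theta(x_i,t_i)$.)

So every choice of non-increasing weights gives a smooth selection scheme, of degree at most $\lambda-1$.

\begin{example}
\label{ex:trunc}
The truncation weights are $\bar w_j=1/\mu$ for $j\le\mu$ and $\bar w_j=0$ otherwise, with $1\le\mu<\lambda$. Here $w'(u)$ is a negative multiple of $u^{\mu-1}(1-u)^{\lambda-\mu-1}$. Thus $\deg w=\lambda-1$, and $w$ is neither convex nor concave exactly when $2\le\mu\le\lambda-2$.
\end{example}

\begin{example}
\label{ex:log}
The logarithmic weights $\bar w_j\propto\max\bigl(0,\ln\frac{\lambda+1}2-\ln j\bigr)$ commonly used in the CMA-ES form a convex sequence. The polynomial \eqref{eq:bern} is then convex.
\end{example}

\section{Universality}
\label{sec:univ}

Multiplying a vector field by a positive constant only changes the unit of time. Since the fields $V_f$ are locally bounded independently of $f$, we compare dynamics up to such a constant. We call $f$ \emph{coercive} if $f(x)\to\infty$ as $|x|\to\infty$.

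\begin{definition}
A selection scheme is \emph{universal} for a family of distributions if the fields $cV_f$, with $c>0$ and $f$ a coercive polynomial, are dense among all smooth vector fields on the parameter space.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $w$ be a smooth selection scheme and consider Gaussian distributions on $\R^d$.
\begin{enumerate}
\item[(a)] With fixed covariance, $w$ is universal if and only if it is not constant.
\item[(b)] With isotropic or diagonal covariance, $w$ is universal if and only if it is neither convex nor concave.
\item[(c)] With full covariance, $w$ is universal if and only if it is neither convex nor concave and $\deg w\ge d+1$.
\end{enumerate}
Moreover, when $w$ is not universal, density still fails if all measurable $f$ are allowed and only locally uniform convergence is required.
\end{theorem}

\begin{corollary}
\label{cor:algo}
The pure rank-$\mu$ CMA-ES with truncation weights has a universal scheme if and only if $2\le\mu\le\lambda-2$ and $\lambda\ge d+2$.

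In that case, let $Y$ be any smooth vector field on $\Theta$ whose flow $\Phi^s$ is defined for $0\le s\le T$ on a compact set $K$, and let $\eps>0$. There are a coercive polynomial $f$ and $c>0$ such that, for all small enough $\dt$ and all $\theta^0\in K$, the iterates \eqref{eq:algo} satisfy
\[
\Pr\Bigl[\,\max_{t\le cT}\bigl|\theta^t-\Phi^{t/c}(\theta^0)\bigr|\le\eps\Bigr]\ge1-\eps.
\]
\end{corollary}

Thus the limit $\lambda\to\infty$ is singular. At $\lambda=\infty$ truncation improves a quantile for every $f$ \cite{AO}, while for each large finite $\lambda$ it can follow any prescribed dynamics.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The idea is to start from an objective that is pure noise, whose field is zero, and to let the law of the noise depend slightly on $x$. The term of order $j$ in the resulting field involves products of $j$ Gaussian expectations. Products with enough factors are dense. To reach them we have to cancel all terms of lower order, and only the term of order $2$ can prevent this.

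Set
\[
e_\xi(\theta)=\E_{P_\theta}\bigl[e^{i\xi\cdot x}\bigr]=\exp\bigl(i\xi\cdot m-\tfrac12\xi^\T C\xi\bigr),\qquad\xi\in\R^d.
\]
Let $\cH$ be the real span of the real and imaginary parts of the $e_\xi$. It consists of the functions $\theta\mapsto\E_{P_\theta}[\alpha]$ with $\alpha$ a real trigonometric polynomial, and it contains the constants. Write $[a,b]=a\nabla b-b\nabla a$ and define
\[
\cP_j=\operatorname{span}\{a_1\cdots a_j:a_l\in\cH\},\qquad
\cB_\lambda=\operatorname{span}\{[a_1,a_2]\,a_3\cdots a_\lambda:a_l\in\cH\}.
\]
Both sequences of spaces are increasing. Finally, let $\cO$ be the closure of the set of fields $c\,\omega_f$ on $\Theta$, with $c>0$ and $f$ a coercive polynomial. We use the following four results, which are proved in the subsections below. Here $\sym A=(A+A^\T)/2$.

\begin{proposition}
\label{prop:law}
For every measurable $f$,
\begin{equation}
2\,\omega_f^C=\sym\frac{\partial\omega_f^m}{\partial m}+\frac12\int_0^1w''(u)\,G(u)G(u)^\T\,\rmd u,
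\label{eq:law}
\end{equation}
where $G(u)=\E\bigl[\mathbf 1_{U_\theta(x,t)\le u}\,\nabla_m\ln p_\theta(x)\bigr]$.
\end{proposition}

\begin{proposition}
\label{prop:pde}
There is a non-zero linear differential operator $\mathcal L$ with constant coefficients such that $\mathcal L\omega_f=0$ on $\Theta$ for every measurable $f$ whenever $\deg w\le d$.
\end{proposition}

\begin{proposition}
\label{prop:reach}
\emph{(i)} If $w$ is not constant, then $\cB_2\subset\cO$.

\emph{(ii)} If $w$ is neither convex nor concave, then $\cB_{k+1}\subset\cO$ for every integer $k$ with $1\le k\le\deg w$.
\end{proposition}

\begin{lemma}
\label{lem:dense}
The space $\cB_{d+2}$ is dense among smooth vector fields on $\Theta$. The tangential components of $\cB_3$ are dense on the diagonal and isotropic families, and those of $\cB_2$ are dense on the fixed covariance family.
\end{lemma}

Multiplication by the inverse Fisher matrix is a homeomorphism for both topologies in the theorem, so we may work with vanilla fields.

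For sufficiency, combine Lemma~\ref{lem:dense} with Proposition~\ref{prop:reach}. Part (i) gives (a). Part (ii) with $k=2$ gives (b), because a scheme that is neither convex nor concave has degree at least $3$. Part (ii) with $k=d+1$ gives (c).

For necessity, a constant $w$ gives $\omega_f=0$. If $w$ is convex, the trace of \eqref{eq:law} gives
\[
\operatorname{div}_m\omega_f^m\le2\tr\omega_f^C.
\]
This inequality involves only components and derivatives tangent to the isotropic family, so it makes sense on each of the families in (b) and (c). It is preserved by positive scaling and, in the sense of distributions, by locally uniform limits. The field $(m,0)$ violates it. If $w$ is concave the inequality is reversed, and $(-m,0)$ violates it. Finally, if $\deg w\le d$, every locally uniform limit of fields $c\,\omega_f$ is annihilated by $\mathcal L$, whereas some smooth fields are not.
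\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algo}]
The first claim follows from Theorem~\ref{thm:main} and Example~\ref{ex:trunc}. For the second, we may assume that the closed $\eps$-neighborhood $K'$ of the trajectories issued from $K$ lies in $\Theta$. By universality and Gronwall's lemma, choose $f$ and $c$ so that the flow of $cV_f$ stays within $\eps/2$ of $\Phi^s$ for $s\le T$. Stop the algorithm when it leaves $K'$. By Statement~\ref{sta:bern}, each step is $\dt\,V_f(\theta^t)$ plus a martingale increment with second moment $O(\dt^2)$. By Doob's inequality, the maximum of this martingale over $t\le cT$ is $O(\sqrt{\dt})$ in $L^2$. The discrete Gronwall lemma gives the claim.
\end{proof}

\subsection{Two Identities Valid for All Objectives}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Write $U=U_\theta$. Since $U$ is uniformly distributed, $G$ is absolutely continuous, $G(0)=G(1)=0$, and $\E[h(U)\nabla_m\ln p_\theta]=\int_0^1hG'\,\rmd u$ for every bounded measurable $h$.

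Order the pairs $(x,t)$ lexicographically by $(f(x),t)$. The set of pairs preceding $(x,t)$ does not depend on $\theta$ and has probability $U(x,t)$. It is contained in $\{U\le U(x,t)\}$, which has the same probability. Differentiating its probability in $m$ therefore gives $\nabla_mU=G(U)$.

Now differentiate $\omega_f^m=\iint w(U)\nabla_mp_\theta\,\rmd t\,\rmd x$ and use \eqref{eq:heat}:
\[
\frac{\partial\omega^m_f}{\partial m}=2\,\omega_f^C+\int_0^1w'(u)\,G'(u)G(u)^\T\,\rmd u.
\]
The symmetric part of the last integral is $\frac12\int w'\,(GG^\T)'=-\frac12\int w''\,GG^\T$.
\end{proof}

\begin{remark}
Let $J=\partial V_f^m/\partial m$ be the Jacobian of the mean update. For convex $w$, as in Example~\ref{ex:log}, multiplying \eqref{eq:law} by $C$ on both sides shows that the IGO flow obeys
\[
\dot C\succeq\tfrac12\bigl(JC+CJ^\T\bigr)
\]
on every objective. So the covariance can shrink only as far as the mean dynamics is contracting. On a linear objective $J=0$, and we recover the known role of convex weights in keeping the variance from decreasing there \cite{AAH}. For affine $w$, in particular for $\lambda=2$, equality holds and the mean update determines the covariance update.
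\end{remark}

For the next two proofs we compute the complex generators of $\cB_\lambda$. Given $\xi_1,\dots,\xi_\lambda\in\R^d$, put $s=\sum_l\xi_l$ and $S=\sum_l\xi_l\xi_l^\T$. Then
\begin{equation}
[e_{\xi_2},e_{\xi_1}]\,e_{\xi_3}\cdots e_{\xi_\lambda}
=E_{s,S}\cdot\Bigl(i(\xi_1-\xi_2),\,-\tfrac12(\xi_1\xi_1^\T-\xi_2\xi_2^\T)\Bigr),
\label{eq:gen}
\end{equation}
where $E_{s,S}(\theta)=\prod_le_{\xi_l}(\theta)=\exp\bigl(is\cdot m-\frac12\tr(SC)\bigr)$.

\begin{proof}[Proof of Proposition~\ref{prop:pde}]
Let $\lambda=d+1$ and let $\Xi$ be the square matrix with columns $(1,\xi_l)$. Write
\[
\Xi\Xi^\T=\begin{pmatrix}\lambda&s^\T\\ s&S\end{pmatrix},\qquad
\operatorname{adj}\begin{pmatrix}\lambda&s^\T\\ s&S\end{pmatrix}=\begin{pmatrix}\gamma_0&\gamma^\T\\ \gamma&\Gamma\end{pmatrix}.
\]
The blocks of the adjugate are polynomials in $(s,S)$, and $\Gamma$ is not identically zero. Since $\Xi^\T\operatorname{adj}(\Xi\Xi^\T)\,\Xi=(\det\Xi)^2I$, the number $2\gamma\cdot\xi_l+\xi_l^\T\Gamma\xi_l$ does not depend on $l$. Define
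\[
\mathcal L\omega=i\,\gamma\cdot\omega^m+\tr(\Gamma\omega^C),
\]
where $s$ and $S$ are replaced by the operators $-i\nabla_m$ and $-2\nabla_C$. These operators act on $E_{s,S}$ as multiplication by $s$ and $S$. Hence $\mathcal L$ annihilates every field \eqref{eq:gen}.

By Fourier inversion, $p_\theta(x)=(2\pi)^{-d}\int e^{-i\xi\cdot x}e_\xi(\theta)\,\rmd\xi$. Differentiating under the integral sign, we see that $\mathcal L$ also annihilates
\begin{equation}
[p_\theta(x_1),p_\theta(x_2)]\,p_\theta(x_3)\cdots p_\theta(x_\lambda)
\label{eq:genp}
\end{equation}
for all points $x_1,\dots,x_\lambda$.

If $\deg w\le d$, then $w$ has the form \eqref{eq:bern} with real weights $\bar w_j$. Adding a constant to $w$ does not change $\omega_f$, so we may assume that $\sum\bar w_j=0$, and hence $\sum\widehat w_l=0$. Statement~\ref{sta:bern} then reads
\[
\omega_f=\sum_{l\ge2}\int\widehat w_l\;[p_\theta(x_1),p_\theta(x_l)]\prod_{j\ne1,l}p_\theta(x_j)\;\rmd x_1\cdots\rmd x_\lambda.
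\]
The $\widehat w_l$ are bounded and do not depend on $\theta$. So $\omega_f$ is a superposition of the fields \eqref{eq:genp}, and $\mathcal L\omega_f=0$.
\end{proof}

\subsection{Density of Products}

We will use the following fact twice. The vertices $z_1,\dots,z_{r+1}$ of a regular simplex in $\R^r$, centered at the origin and inscribed in the sphere $|z|^2=r/(r+1)$, satisfy
\begin{equation}
\sum_lz_l=0,\qquad\sum_lz_lz_l^\T=I.
\label{eq:simplex}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
We work with complex spans and take real parts at the end. It is enough to obtain $E_{s,S}$ times every constant vector, for all frequencies $(s,S)$ in a non-empty open set. Indeed, by differentiating with respect to the frequencies, the closure then contains one fixed $E_{s,S}$ times every polynomial field. Polynomial fields are dense and $E_{s,S}$ does not vanish.

For the full family let $\lambda=d+2$, and fix $(s,S)$ such that $R=S-ss^\T/\lambda$ is positive definite. Take $\xi_2=s/\lambda$, and let the other $d+1$ frequencies be $s/\lambda+R^{1/2}z_l$ with $z_l$ as in \eqref{eq:simplex}. This gives the required $s$ and $S$. By rotating the simplex we can have $\xi_1=s/\lambda+R^{1/2}z$ for any $z$ on its circumscribed sphere.

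We claim that the vectors $(\xi_1-\xi_2,\ \xi_1\xi_1^\T-\xi_2\xi_2^\T)$ so obtained span $\R^d\times\mathrm{Sym}_d$. Otherwise there is a non-constant polynomial $Q$ of degree at most $2$ with $Q(\xi_1)=Q(\xi_2)$ for all these $z$. As a function of $z$, the difference $Q(\xi_1)-Q(\xi_2)$ is a linear form plus a quadratic form. Replacing $z$ by $-z$ shows that both forms vanish on the sphere, hence everywhere. This is a contradiction. By \eqref{eq:gen}, the first assertion follows.

For the diagonal family only $s$ and the entries $S_{jj}$ matter. Let $\lambda=3$ and $S_{jj}=s_j^2/3+2z_j^2$ with $z_j>0$. The $j$-th coordinates of $\xi_1,\xi_2,\xi_3$ may be any permutation of $s_j/3-z_j,\ s_j/3,\ s_j/3+z_j$, independently for each $j$. The possible values of $(\xi_{1j}-\xi_{2j},\ \xi_{1j}^2-\xi_{2j}^2)$ form a set that is symmetric about the origin. This set spans $\R^2$, because three distinct points of a parabola are not collinear. The product of these sets over $j$ therefore spans $\R^{2d}$. The isotropic case follows by restriction.

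For fixed covariance, $\xi_1=s/2+z$ and $\xi_2=s/2-z$ give a non-zero multiple of $e^{is\cdot m}z$, for any $s$ and $z$.
\end{proof}

\subsection{From Noisy to Polynomial Objectives}

It remains to prove Proposition~\ref{prop:reach}. A \emph{profile} is a finite sum
\[
A(\theta,u)=\sum_l\varphi_l(u)\,a_l(\theta),\qquad\varphi_l\in C_c^\infty((0,1)),\quad a_l=\E_{P_\theta}[\alpha_l]\in\cH.
\]
It is \emph{admissible} if $\sum_l\|\varphi_l'\|_\infty\|\alpha_l\|_\infty<1$. In that case $u\mapsto u+\sum_l\varphi_l(u)\alpha_l(x)$ is an increasing diffeomorphism of $[0,1]$ for each $x$. We regard it as the distribution function of a noisy objective value at $x$. Under $P_\theta$ this value has distribution function $u+A(\theta,u)$, and its vanilla field is
\begin{equation}
\omega[A]=\int_0^1w(u+A)\,\nabla\partial_uA\;\rmd u.
\label{eq:omegaA}
\end{equation}
Note that $\omega[A+B]=\omega[A]+\omega[B]$ when $A$ and $B$ have disjoint supports in $u$.

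\begin{lemma}
\label{lem:noise}
If $A$ is admissible, then $\omega[A]\in\cO$.
\end{lemma}

\begin{proof}
Let $g(x,\cdot)$ be the inverse of the diffeomorphism above. It is jointly continuous. Put $g_N(x)=g(x,\{Nx_1\})$, where $x_1$ is the first coordinate and $\{\cdot\}$ is the fractional part. By the theorems of Lusin and Weierstrass, there is a polynomial $f_N$ with $|f_N-g_N|<1/N$ outside a set of standard Gaussian measure less than $1/N$. We may take $f_N$ coercive, by adding a small multiple of a high power of $|x|^2$.

Let $h$ be bounded and Lipschitz, and let $\rho\in L^1(\R^d)$. Averaging over the fast periodic variable gives
\begin{equation}
\lim_{N\to\infty}\int h(f_N)\,\rho\,\rmd x
=\iint h(g(x,t))\,\rho(x)\,\rmd t\,\rmd x
=\int_0^1h(u)\int\Bigl(1+\sum_l\varphi_l'(u)\alpha_l(x)\Bigr)\rho(x)\,\rmd x\,\rmd u.
\label{eq:fejer}
\end{equation}

Fix $\theta$ and first take $\rho=p_\theta$. Then the law of $f_N$ converges weakly to the law with distribution function $F(u)=u+A(\theta,u)$, extended by $0$ and $1$ outside $[0,1]$. As $F$ is continuous, the distribution functions and their left limits converge uniformly. So $W^{f_N}_\theta-w\circ F\circ f_N\to0$ uniformly in $x$.

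Next take $h=w\circ F$ and let $\rho$ be a component of $\nabla p_\theta$, which has integral zero. Then \eqref{eq:fejer} gives $\omega_{f_N}(\theta)\to\omega[A](\theta)$. As noted in Section~\ref{sec:igo}, pointwise convergence suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}(i)]
Write an element of $\cB_2$ as $\sum_l[a_l,b_l]$. Since $w'<0$ on some interval, there are $\chi_l\in C_c^\infty((0,1))$ with disjoint supports and $\int w'\chi_l^2=-2$. The profile
\[
A=N^{-2}\sum_l\chi_l(u)\,\bigl(a_l\sin Nu+b_l\cos Nu\bigr)
\]
is admissible for large $N$. Expanding \eqref{eq:omegaA}, we get
\[
\omega[A]=-\int w'\,\nabla A\,\rmd u+\int w'\,A\,\nabla\partial_uA\,\rmd u+O(N^{-5}).
\]
The first integral is $O(N^{-4})$, by two integrations by parts. The second equals
\[
-\tfrac12N^{-3}\sum_l[a_l,b_l]\int w'\chi_l^2\,\rmd u+O(N^{-4}).
\]
Hence $N^3\omega[A]\to\sum_l[a_l,b_l]$. Since $\cO$ is a closed cone, Lemma~\ref{lem:noise} concludes.
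\end{proof}

\subsection{Cancelling the Lower Orders}

From now on $w$ is neither convex nor concave, and $1\le k\le\deg w$. Set
\[
M=2k+2,\qquad L=\min(M,\deg w).
\]
None of $w',\dots,w^{(L)}$ vanishes identically. For a profile with a single term, Taylor expansion of \eqref{eq:omegaA} and an integration by parts give
\begin{equation}
\omega[t\varphi a]=\sum_{j=1}^Lt^j\,\kappa_j(\varphi)\,\nabla(a^j)+O(t^M),\qquad
\kappa_j(\varphi)=-\frac1{j\cdot j!}\int_0^1w^{(j)}\varphi^j\,\rmd u.
\label{eq:single}
\end{equation}

Call an order $j\le L$ \emph{one-sided} if $j$ is even and $w^{(j)}$ does not change sign. For such an order we cannot choose the sign of $\kappa_j$. By assumption the order $2$ is not one-sided. The next lemma will take care of the higher even orders.

\begin{lemma}
\label{lem:phase}
For every $a\in\cH$ there are $a_1,\dots,a_N\in\cH$ with $a_1=a$ such that $\sum_na_n^j\in\cP_{j-1}$ for all even $j$ with $4\le j\le L$.
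\end{lemma}

\begin{proof}
Write $a=\gamma_0+\sum_l(\gamma_le_{\xi_l}+\bar\gamma_le_{-\xi_l})$. Let the $a_n$ be all the functions obtained by multiplying each $\gamma_l$, $l\ge1$, by an arbitrary $(L+1)$-th root of unity. In the expansion of $\sum_na_n^j$, a monomial survives only if, for each $l$, it contains the factors $e_{\xi_l}$ and $e_{-\xi_l}$ equally often.

Such a monomial is a multiple of $E_{0,S}$, where $S$ is positive semidefinite of rank $r\le j/2$. A linear image of \eqref{eq:simplex} gives $\zeta_1,\dots,\zeta_{r+1}$ with $\sum\zeta_l=0$ and $\sum\zeta_l\zeta_l^\T=S$. Hence $E_{0,S}=e_{\zeta_1}\cdots e_{\zeta_{r+1}}\in\cP_{r+1}$. Finally $r+1\le j-1$, because $j\ge4$.
\end{proof}

We will place many terms on disjoint supports and need to keep room for further ones. Call a compact set $Z\subset(0,1)$ \emph{thin} if it contains none of the non-empty sets among $\{u\in(0,1):\pm w^{(j)}(u)>0\}$, $1\le j\le L$. These sets are open and finite in number. So a thin set remains thin if we add small enough closed intervals around finitely many given points.

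\begin{lemma}
\label{lem:moments}
Let $Z$ be thin and let $y_{nj}$, for $n\le N$ and $j\le L$, be real numbers. There are $\varphi_1,\dots,\varphi_N\in C_c^\infty((0,1))$ and real numbers $\beta_j$, with $\beta_j=0$ unless $j$ is one-sided, such that
\begin{equation}
\kappa_j(\varphi_n)=y_{nj}+\beta_j\qquad\text{for all }n\le N,\ j\le L.
\label{eq:moments}
\end{equation}
The set $Z$ and the supports of the $\varphi_n$ can be taken pairwise disjoint, with thin union.
\end{lemma}

\begin{proof}
We prove the following by induction on $l$. There are finite-dimensional spaces $F_1,\dots,F_N$ of smooth functions, supported in compact sets as in the statement, and a point $\varphi\in\prod F_n$ with two properties: \eqref{eq:moments} holds for $j\le l$, and the map $\Psi_l=(\kappa_j(\varphi_n))_{n\le N,\,j\le l}$ is a submersion at $\varphi$. For $l=0$ take $F_n=\{0\}$.

Assume this for $l-1$. Fix a non-zero $\chi\ge0$ in $C_c^\infty((-1,1))$. For a point $u_0$ with $w^{(l)}(u_0)\ne0$, consider the spike
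\[
\chi_h(u)=\pm h\,\chi\bigl(h^l(u-u_0)\bigr).
\]
As $h\to\infty$, we have $\kappa_j(\chi_h)\to0$ for $j<l$, while $\kappa_l(\chi_h)$ tends to a limit $\sigma\ne0$. If $l$ is one-sided, the sign of $\sigma$ is the same for all spikes. Otherwise both signs are available, through the choice of $\pm$ when $l$ is odd and through the choice of $u_0$ when $l$ is even.

Add to each $F_n$ one spike of each available sign. By thinness, their centers can be taken distinct and outside the sets used so far. For large $h$ the supports are disjoint, with thin union. Let $\tau$ denote the coefficients of the new spikes. By disjointness, $\kappa_j(\varphi_n+\tau\chi_h)=\kappa_j(\varphi_n)+\tau^j\kappa_j(\chi_h)$. So $\Psi_l$ is a polynomial map whose coefficients converge, as $h\to\infty$, to those of
\[
(\varphi,\tau)\longmapsto\Bigl(\Psi_{l-1}(\varphi),\ \bigl(\kappa_l(\varphi_n)+\textstyle\sum\sigma\tau^l\bigr)_{n\le N}\Bigr),
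\]
where the sum runs over the new spikes of $F_n$.

Put $\beta_l=0$ if $l$ is not one-sided. Otherwise take $|\beta_l|$ large, with the sign of $\sigma$. In both cases the limit map takes the required value at a point $(\varphi,\tau)$ with all $\tau>0$, and it is a submersion there. By the implicit function theorem, the same holds for $\Psi_l$ at a nearby point when $h$ is large.
\end{proof}

\begin{lemma}
\label{lem:cancel}
Let $Z$ be thin. Let $R(\eps)$ be a finite sum of terms $\eps^{pj}\nabla g$, each with $1\le j\le L$, $g\in\cP_j$ and a real exponent $p\ge1$. There is a profile $B^\eps=\sum_n\eps^{p_n}\varphi_na_n$, with all $p_n\ge1$ and supported away from $Z$, such that $R(\eps)+\omega[B^\eps]=O(\eps^M)$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
By polarization, each element of $\cP_j$ is a linear combination of $j$-th powers of elements of $\cH$. So we may assume that each term is of the form $y\,t^j\nabla(a^j)$ with $t=\eps^p$.

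For one such term, take $a_1,\dots,a_N$ from Lemma~\ref{lem:phase}. Take $\varphi_1,\dots,\varphi_N$ from Lemma~\ref{lem:moments}, with $y_{1j}=-y$ and all other prescribed values equal to $0$. By \eqref{eq:single},
\[
y\,t^j\nabla(a^j)+\omega\Bigl[\sum_nt\varphi_na_n\Bigr]
=\sum_{l\text{ one-sided}}\beta_l\,t^l\,\nabla\Bigl(\sum_na_n^l\Bigr)+O(\eps^M).
\]
Each one-sided $l$ is even and at least $4$, so $\sum_na_n^l\in\cP_{l-1}$. The new terms are therefore of the form allowed in the statement, with $l-1$ in place of $j$ and with exponent
\[
p'=\frac{pl}{l-1}\ge p\Bigl(1+\frac1L\Bigr).
\]

Treat all the terms of $R$ in turn, adding the new supports to $Z$ each time. This replaces $R$ by another finite sum, whose smallest exponent has grown by a factor at least $1+1/L$. After finitely many rounds all remaining exponents are at least $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}(ii)]
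We first check that $\cB_{k+1}$ is spanned by the fields $a^{k-1}[a,b]$. The expression
\[
D(b;a_1,\dots,a_k)=(k+1)\,a_1\cdots a_k\nabla b-\nabla(a_1\cdots a_kb)
\]
is symmetric and multilinear in the $a_l$. It equals $k\,a^{k-1}[a,b]$ when all $a_l=a$, so by polarization it lies in the span of these fields. Exchanging $b$ with $a_1$ and subtracting gives $(k+1)[a_1,b]\,a_2\cdots a_k$, as required.

So let $\eta=\sum_na_n^{k-1}[a_n,b_n]$. Put $k'=\min(k+1,\deg w)$. There is an interval on which $w^{(k')}$ does not vanish. By Rolle's theorem it has a subinterval on which none of $w',\dots,w^{(k')}$ vanishes. Inside this subinterval choose short disjoint closed intervals $I_n$, one for each term of $\eta$, with thin union $Z$. We now treat one term and drop the index $n$.

Choose $\varphi$ supported in $I$ such that $(\varphi,\varphi')$ takes each of the values $(l,0)$ and $(l,1)$, for $l=1,\dots,k'$. If $I$ is short enough, then for any points $u_l\in I$ the matrix $\bigl(w^{(j)}(u_l)\,l^{j-1}\bigr)_{l,j\le k'}$ is invertible, since it is close to a Vandermonde matrix times an invertible diagonal matrix. Hence the $2k'$ functions
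\[
w^{(j)}\varphi^{j-1},\qquad w^{(j)}\varphi^{j-1}\varphi',\qquad1\le j\le k',
\]
are linearly independent on $I$: evaluate a linear relation first at the points with $\varphi'=0$, then at those with $\varphi'=1$. We can therefore choose a smooth $\psi$ supported in $I$ that satisfies
\[
\int w^{(k)}\varphi^{k-1}\varphi'\,\psi\,\rmd u=-(k-1)!
\]
and is orthogonal to the other $2k'-1$ functions.

After an integration by parts, the derivative of \eqref{eq:omegaA} at $A$ in the direction $B$ is
\[
\int w'(u+A)\bigl(B\,\nabla\partial_uA-(1+\partial_uA)\nabla B\bigr)\,\rmd u.
\]
For $A=\eps\varphi a$ and $B=\psi b$ it equals
\[
-\int w'(u+\eps\varphi a)\,\psi\,\bigl(\eps\varphi'\,[a,b]+\nabla b\bigr)\,\rmd u=\eps^k\,a^{k-1}[a,b]+O(\eps^{k+1}).
\]
Here we expanded $w'$ to order $k$ and used the choice of $\psi$, together with $w^{(k+1)}=0$ in the case $k'=k$. Consequently
\[
\omega[\eps\varphi a+\eps^{k+1}\psi b]=\omega[\eps\varphi a]+\eps^{2k+1}a^{k-1}[a,b]+O(\eps^{2k+2}).
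\]

Let $A^\eps$ be the sum of these profiles over all terms of $\eta$. By \eqref{eq:single},
\[
\omega[A^\eps]=R(\eps)+\eps^{2k+1}\eta+O(\eps^M),
\]
where $R(\eps)$ is as in Lemma~\ref{lem:cancel}, with $p=1$. Let $B^\eps$ be the profile given by that lemma. For small $\eps$ the profile $A^\eps+B^\eps$ is admissible, and $\eps^{-2k-1}\omega[A^\eps+B^\eps]\to\eta$. By Lemma~\ref{lem:noise}, $\eta\in\cO$.
\end{proof}

All the results used in the proof of Theorem~\ref{thm:main} are now established.

\section{Attractors for Arbitrary Weights}
\label{sec:attr}

The CMA-ES is usually run with convex weights and with $\lambda$ much smaller than $d$. Both identities of Section~\ref{sec:univ} then restrict its flow. We now show that any dynamics can still occur on an attracting submanifold.

Let $B$ be a closed ball in $\R^{d-1}$. An embedding $\iota:B\to\Theta$ is an \emph{attracting disc} of a vector field $V$ if $V$ is tangent to $\iota(B)$, the set $\iota(B)$ is forward invariant, and every trajectory starting in some neighborhood in $\Theta$ of $\iota(\operatorname{int}B)$ converges exponentially to a trajectory in $\iota(B)$. We write $\iota^*V$ for the field induced on $B$.

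\begin{theorem}
\label{thm:attr}
Let $w$ be a non-constant smooth selection scheme and let $d\ge2$. Let $Y$ be a smooth vector field on $B$ that points strictly inwards along $\partial B$. For all $r\ge1$ and $\eps>0$, there are a coercive polynomial $f$ and $c>0$ such that the full covariance IGO field $V_f$ has an attracting disc $\iota$ with
\[
\|c\,\iota^*V_f-Y\|_{C^r(B)}<\eps.
\]
\end{theorem}

Hyperbolic attractors persist under $C^1$-small perturbations, and chaotic ones exist for flows in $\R^3$. So, for any $\lambda\ge2$ and any non-increasing weights that are not all equal, the flow of the pure rank-$\mu$ CMA-ES in dimension $d\ge4$ has a chaotic attractor with an open basin on some polynomial objective.

The proof uses the following form of Fenichel's theorem.

\begin{statement}[from Theorem 9.1 in \cite{Fenichel}]
\label{sta:fen}
Let $V_\delta$ be a vector field depending smoothly on the point and on $\delta$. Suppose that $V_0$ vanishes on a submanifold $\cN$. Suppose also that, at each point of $\cN$, the linearization of $V_0$ has an invariant complement to $T\cN$ on which all eigenvalues have negative real part. Let $\Pi$ be the projection onto $T\cN$ along this complement, and put $Y_1=\Pi\,\partial_\delta V_\delta|_{\delta=0}$. Let $B\subset\cN$ be a closed ball along whose boundary $Y_1$ points strictly inwards, and let $r\ge1$. Then for small $\delta>0$ the field $V_\delta$ has an attracting disc $\iota_\delta$, and $\delta^{-1}\iota_\delta^*V_\delta\to Y_1$ in $C^r(B)$ as $\delta\to0$.
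\end{statement}

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
By Proposition~\ref{prop:reach}(i), the closure $\overline{\cB_2}$ is contained in $\cO$. We will find in $\overline{\cB_2}$ a field with an attracting manifold of equilibria, and then add a slow drift along this manifold.

Let $v$ range over the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$ and the sums $\mathbf e_j+\mathbf e_l$ with $2\le j<l\le d$. The matrices $vv^\T$ are linearly independent. Put $m_v=v\cdot m$ and $c_v=v^\T(C-I)v$, and let
\[
\cN=\{\theta\in\Theta:m_v=c_v=0\text{ for all }v\}.
\]
On $\cN$ we have $m=0$, and $C$ differs from $I$ only through $y=(C_{12},\dots,C_{1d})$. This vector ranges over the open unit ball of $\R^{d-1}$. After an affine change of coordinates on $B$, we may assume that $B\subset\cN$.

The polynomials
\[
h_{1,v}=m_v,\qquad h_{2,v}=m_v^2+c_v,\qquad h_{4,v}=m_v^4+6m_v^2c_v+3c_v^2
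\]
are, up to constant factors, derivatives at $t=0$ of $\exp(itm_v-t^2c_v/2)=e^{t^2|v|^2/2}e_{tv}$. So they lie in the closure of $\cH$, and
\[
\omega_0=\sum_v\Bigl([h_{2,v},h_{1,v}]-\tfrac16[1,h_{4,v}]\Bigr)\in\overline{\cB_2}.
\]
Up to terms of order at least two in the $m_v$ and $c_v$, this field is $\sum_v(c_v\nabla m_v-m_v\nabla c_v-c_v\nabla c_v)$. Hence $V_0=\FM^{-1}\omega_0$ vanishes on $\cN$. For a tangent vector $z$ at a point of $\cN$, write $\dot m_v=\nabla m_v\cdot z$ and $\dot c_v=\nabla c_v\cdot z$. The linearization of $V_0$ is
\[
\Lambda z=\FM^{-1}\sum_v\bigl(\dot c_v\nabla m_v-\dot m_v\nabla c_v-\dot c_v\nabla c_v\bigr).
\]
Its range lies in the Fisher-orthogonal complement $T\cN^\perp$, which is therefore invariant.

Let $z$ be a complex eigenvector of $\Lambda$ in $T\cN^\perp$. For the Hermitian Fisher product, $\operatorname{Re}\langle z,\Lambda z\rangle=-\sum_v|\dot c_v|^2$. So the eigenvalue has negative real part unless all $\dot c_v$ vanish. Suppose that they do, and put $\zeta=\sum_v\dot m_v\nabla c_v$. Then $\Lambda z=-\FM^{-1}\zeta$ and $\bar\zeta\cdot z=0$. Since $\Lambda z$ is a multiple of $z$, we get $\bar\zeta\cdot\FM^{-1}\zeta=0$, so $\zeta=0$. The vectors $\nabla c_v=(0,vv^\T)$ are independent, so all $\dot m_v$ vanish too. Then $z$ is tangent to $\cN$, which is a contradiction. Thus $V_0$ satisfies the assumptions of Statement~\ref{sta:fen}, and $\Pi$ is the Fisher-orthogonal projection.

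It follows that $\Pi\,\FM^{-1}\omega$ is obtained by applying the inverse Fisher matrix of $\cN$ to the tangential component of $\omega$. The restrictions to $\cN$ of the elements of $\cH$ are the linear combinations of the exponentials $e^{s\cdot y}$, $s\in\R^{d-1}$. They form an algebra, which is dense in $C^\infty(\cN)$. Since $[a,b]+[1,ab]=2a\nabla b$, the tangential components of $\cB_2$ are dense among smooth fields on $\cN$. So we can choose $\omega_1\in\cB_2$ such that $Y_1=\Pi\,\FM^{-1}\omega_1$ is within $\eps/2$ of $Y$ in $C^r(B)$ and points strictly inwards along $\partial B$.

Let $\delta_n=2^{-n}$. Since $\omega_0+\delta_n\omega_1\in\cO$, there are coercive polynomials $f_n$ and constants $\rho_n>0$ such that
\[
\Delta_n=\rho_nV_{f_n}-\FM^{-1}(\omega_0+\delta_n\omega_1)
\]
has $C^n$ norm at most $2^{-n^2}$ on a fixed compact neighborhood of $B$ in $\Theta$. Take $\chi\in C_c^\infty((\frac34,\frac54))$ with $\chi(1)=1$, and set
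\[
V_\delta=\FM^{-1}(\omega_0+\delta\omega_1)+\sum_n\chi(2^n\delta)\,\Delta_n.
\]
Near $B$ the series converges with all its derivatives, and it vanishes to infinite order at $\delta=0$. So Statement~\ref{sta:fen} applies to $V_\delta$, with the field $Y_1$ chosen above. Since $V_{\delta_n}=\rho_nV_{f_n}$, the theorem holds with $f=f_n$ and $c=\rho_n/\delta_n$ for large $n$.
\end{proof}

\section{Further Discussion}
\label{sec:disc}

These results show how little the natural gradient interpretation guarantees on its own. For a universal scheme, any property of vector fields that is closed under limits and changes of time scale, and that holds for all objectives, holds for all smooth vector fields. A non-trivial guarantee of this type must therefore assume something about $f$.

This is consistent with the large population result of \cite{AO}. There the objective and the current parameter are fixed, and $\lambda$ then tends to infinity. Here $\lambda$ is fixed first and the objective is chosen afterwards. Our results support the advice given in \cite{AO} to prefer large populations with large steps over small populations with very small steps.

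The objectives we construct are polynomials of very high degree, which look like noise at the scale of the search distribution. The fields they produce are weak, and the algorithm follows them only when $\dt$ is small enough to average out the sampling noise. We give no bounds on the degree, on $c$ or on $\dt$. The results thus concern rugged or noisy landscapes and do not predict the behavior on regular ones. They also leave out the evolution paths and the step-size control of the complete CMA-ES.

Finally, for convex schemes we have shown that the attainable fields satisfy a matrix inequality and include those coming from $\cB_2$, but we have not described them completely. Since these are the schemes most used in practice, it would be useful to know whether they obey further inequalities valid for all objectives.

\end{document}
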